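\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[numbers]{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[font=small,labelfont=bf]{caption}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{claim}[lemma]{Claim}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pmin}{p_{\min}}
\newcommand{\pmax}{p_{\max}}
\newcommand{\qmin}{q_{\min}}
\newcommand{\qmax}{q_{\max}}
\newcommand{\Abar}{\overline{\alpha}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}

\title{Asynchronous Variance Reduction with Unknown Update Rates:\\ Linear Speedup and a Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

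\begin{document}

\maketitle

\begin{abstract}
We consider minimizing an average of $n$ smooth convex functions with condition number $\kappa$. The functions are partitioned among $m$ machines that report to a server at random times. For machines of comparable speed, the ADSAGA algorithm of Glasgow and Wootters takes $\tilde O((n+\sqrt m\,\kappa)\log(1/\epsilon))$ iterations, provided that the server knows every machine's update rate and corrects for it. We show that no correction is needed and that the factor $\sqrt m$ can be avoided. We analyze the uncorrected SAGA update with one fixed weight $\theta$ on the incoming gradient difference. With $\theta$ of order $m/n$, it takes $\tilde O((n+\kappa+m\kappa/\sqrt n)\log(1/\epsilon))$ iterations, even when the rates are unknown, unequal, and slowly varied by an adversary. This matches serial SAGA for every $\kappa$ on up to $\sqrt n$ machines. For plain asynchronous SAGA ($\theta=1$) we find a phase transition. With $n/m$ fixed, the worst-case coefficient of $\kappa$ is $\tilde\Theta(\sqrt m)$ if speeds differ by a factor of at most $n/m$, and $\tilde\Theta(m)$ if they may differ by a fixed factor above $n/m+1$. We also show that the original bound for ADSAGA is tight in $m$, and that the coefficient for the incremental aggregated gradient method under these delays is $\tilde\Theta(m)$. The upper bounds use a potential function that does not require the updates to be unbiased.
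\end{abstract}

\section{Introduction}
When training data is spread over many machines and cannot be pooled, each machine can report only on the part of the objective that it stores. If a parameter server (PS) applies every report on arrival, then no machine has to wait, but two errors appear. The gradients are stale, and the data on fast machines is heard from more often than the data on slow ones.

We study these errors for the finite sum problem
\begin{equation}\label{eq:problem}
\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
with convex, $L$-smooth components and an $L_f$-smooth, $\mu$-strongly convex average. On one machine, SAG~\citep{sag} and SAGA~\citep{saga} solve \eqref{eq:problem} to accuracy $\epsilon$ in $\tilde O((n+\kappa)\log(1/\epsilon))$ iterations, where $\kappa=L/\mu$. An asynchronous method on $m$ machines has \emph{linear speedup} over SAGA if it needs the same order of iterations, each consuming one component gradient.

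\citet{gw} gave the first bound for distributed data that is linear in $n$ and logarithmic in $1/\epsilon$. In their model, the machine that reports in each iteration is machine $j$ with probability $p_j$. For comparable rates, their algorithm ADSAGA takes $\tilde O((n+L/\mu+\sqrt{mL_fL}/\mu)\log(1/\epsilon))$ iterations. Their proof needs the expected update to track the true gradient exactly. To arrange this, the PS scales the step of machine $j$ by $1/p_j$ and filters its reports through an extra vector that also depends on $p_j$.

This leaves two questions. \emph{Must the PS know and correct for the rates?} The experiments in \citep{gw} dropped the extra vectors and saw no loss, although some machines were twice as fast as others. \emph{Must such a method pay the factor $\sqrt m$?} When $\kappa\ge n$ and $L_f\approx L$, this factor reduces the guaranteed speedup of $m$ machines to $\sqrt m$.

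We answer both questions by analyzing the update
\begin{equation}\label{eq:update}
x\leftarrow x-\eta\Big(\theta\big(\nabla f_i(x_j)-\alpha_i\big)+\Abar\Big).
\end{equation}
Here $x_j$ is the stale iterate of the reporting machine, $\alpha_i$ is the previous gradient of $f_i$, and $\Abar$ is the average of the $\alpha_i$. The scalars $\eta$ and $\theta$ are the same for all machines. The choice $\theta=1$ is SAGA, which is also ADSAGA when the rates are equal. The choice $\theta=1/n$ is SAG, whose delayed form is the incremental aggregated gradient (IAG) method.

\subsection{Our Model and Assumptions}\label{sec:model}
We use the model of \citep{gw}, except that the PS is not told the rates.

\paragraph{Assumptions on the functions.} Each $f_i:\mathbb R^d\to\mathbb R$ is convex and has an $L$-Lipschitz gradient. The average $f$ has an $L_f$-Lipschitz gradient, where $L_f\le L$, and is $\mu$-strongly convex with minimizer $x^*$. We assume no similarity between the functions on different machines.

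\paragraph{Distribution of the data.} There are $m\ge2$ machines. The set $[n]$ is partitioned arbitrarily into sets $S_1,\dots,S_m$ of size $b:=n/m$. Only machine $j$ can access $f_i$ for $i\in S_j$.

\paragraph{Communication and delay model.} In each iteration, one machine is drawn independently from $(p_1,\dots,p_m)$. It delivers an update computed from one component gradient at its stored iterate, and receives the current iterate. Then the PS applies the update. This describes machines with independent, exponentially distributed work times. Let $0<\pmin\le p_j\le\pmax\le1$. We measure heterogeneity by
\[
\rho:=\frac{\pmax}{\pmin}\qquad\text{and}\qquad\chi:=\frac1{m\pmin}.
\]
Thus $\rho$ compares the fastest machine to the slowest, $\chi$ compares the average machine to the slowest, and $1\le\chi\le\rho$. An upper bound on $\rho$ is all the information about the rates that is needed to choose $\eta$ and $\theta$.

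Our main theorem also allows \emph{$\zeta$-drifting rates}. In this variant, an adversary chooses the distribution $p^k$ for iteration $k$ after seeing everything the PS has received so far. It must obey $\pmin\le p_j^k\le\pmax$ and $|p_j^k-p_j^{k-1}|\le\zeta p_j^k$.

\begin{table}[t]
\centering\small
\caption{Component gradient evaluations for $L_f=L$ and a constant speed ratio $\rho\le n/(2m)$, omitting logarithmic factors. ``Tight'' refers to the worst-case coefficient of $\kappa$ for that algorithm (Theorem~\ref{thm:lower}).}
\label{table}
\vspace{.2cm}
\begin{tabular}{|l|l|l|l|}
\hline
Algorithm & Data & Delay Model & Complexity\\ \hline
\textbf{This work}, $\theta=2\rho m/n$ & Distributed & Stochastic, unknown rates & $n+\kappa+m\kappa/\sqrt n$\\
\textbf{This work}, $\theta=1$ & Distributed & Stochastic, unknown rates & $n+\sqrt m\,\kappa$ (tight)\\
\textbf{This work}, $\theta=1/n$ (IAG) & Distributed & Stochastic, unknown rates & $n+m\kappa$ (tight)\\ \hline
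ADSAGA \citep{gw} & Distributed & Stochastic, known rates & $n+\sqrt m\,\kappa$\\
IAG \citep{vanli} & Distributed & Arbitrary, bounded by $O(n)$ & $n\kappa$\\
ASAGA \citep{asaga} & Shared & Arbitrary, bounded by $O(m)$ & $n+m\kappa$\\
Minibatch Katyusha \citep{katyusha} & Shared & Synchronous & $n+\sqrt{n\kappa}+m\sqrt\kappa$\\ \hline
\end{tabular}
\end{table}

\subsection{Contributions}
Our main result, Theorem~\ref{thm:main}, shows that \eqref{eq:update} converges linearly with a large step size whenever $\rho\le b$ and $\theta\ge\chi/b$. Together with a general upper bound and two lower bounds, it has the following consequences.

\paragraph{Linear speedup without knowledge of the rates.} For constant $\rho\le b/2$, the choice $\theta=2\rho m/n$ gives the iteration complexity
\begin{equation}\label{eq:rate}
\tilde O\left(\left(n+\frac L\mu+\frac m{\sqrt n}\cdot\frac{\sqrt{L_fL}}{\mu}\right)\log(1/\epsilon)\right).
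\end{equation}
The delay term is smaller than that of ADSAGA by the factor $\sqrt{n/m}$. For $m\le\sqrt{nL/L_f}$, we recover the complexity of serial SAGA at every condition number. The rates may change by a constant factor every $O(n+m\sqrt n)$ iterations. The PS stores two vectors in total, and its update does not depend on which machine sent the report.

\paragraph{A threshold for plain asynchronous SAGA.} With $\theta=1$ and $b$ fixed, the largest safe step size has order $1/(L\sqrt m)$ when the permitted speed ratio is at most $b$. It drops to order $1/(Lm)$ once the permitted ratio exceeds $b+1$. So the heterogeneity that SAGA tolerates is the number of functions per machine, up to an additive error of one. The cluster experiments of \citep{gw} had speed ratios of about $2$ and at least $100$ blocks of data per machine, well inside the first regime.

\paragraph{Tight bounds for ADSAGA and IAG.} The term $\sqrt{mL_fL}/\mu$ cannot be removed from the bound for ADSAGA, so the improvement in \eqref{eq:rate} requires the change in $\theta$. For comparable rates, IAG takes $\tilde O((n+m\kappa)\log(1/\epsilon))$ iterations, and its factor $m$ is necessary. An intermediate weight therefore beats both classical weights by polynomial factors.

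\begin{remark}[Comparison with acceleration]
When $\kappa\le n$, the bound \eqref{eq:rate} is at least as good as the accelerated synchronous bound in Table~\ref{table}. For example, take $L_f=L$ and $m=\kappa=n^{3/4}$. Then \eqref{eq:rate} is $\tilde O(n\log(1/\epsilon))$. The bounds for ADSAGA and minibatch Katyusha have order $n^{9/8}$, and the accelerated bound stated in \citep{gw} has order $n^{17/16}$. For $\kappa\gg n$, accelerated methods depend more mildly on $\kappa$. We do not claim that \eqref{eq:rate} is optimal among all algorithms.
\end{remark}

\subsection{Related Work}
Table~\ref{table} lists the closest quantitative results.

\textbf{Asynchronous Algorithms with Shared Data.}
For dense problems, analyses under arbitrary delays pay linearly in the maximum delay~\citep{asaga}, the number of machines~\citep{mishchenko,koloskova}, or a quantile of the delays~\citep{attia}. \citet{giladi} derive step size limits inversely proportional to the delay from the characteristic polynomial of the mean dynamics. Our first lower bound uses the same method. \citet{begets} observed that geometric delays act like momentum in expectation.

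\textbf{Asynchronous Algorithms with Distributed Data.}
IAG needs no rates, but its worst-case bounds grow with the maximum age of a stored gradient, which is $\Omega(n)$. The dependence is quadratic in \citep{iag} and linear in \citep{vanli}. For non-convex stochastic problems, unequal speeds have been handled by gathering reports from all machines~\citep{tyurin,maranjyan} and by rescaling steps with known computation times~\citep{mahran}. Those guarantees are polynomial in $1/\epsilon$. We know of no earlier guarantee for uncorrected SAGA with unequal rates in which the coefficient of $\kappa$ is $o(m)$.

\textbf{Weighted SAGA Updates.}
The family \eqref{eq:update} is not new. Its serial version was studied by \citet{morin} and \citet{driggs}. Compensating a late gradient for the momentum steps that it missed appears in \citep{ormo}. Our contribution is the analysis of this family under delays and unequal rates.

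\textbf{Potential Functions.}
The quadratic part of our first potential has the form used in \citep{sag,gw}. We write the iterate as a center minus a multiple of the gradient table, as in MISO~\citep{miso} and dual-free SDCA~\citep{sdca}. Our second potential adapts the energy functional of \citet{levin} for Volterra equations with convex kernels.

\subsection{Organization}
Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:results} states the theorems and explains the potential function, and Section~\ref{sec:conclusion} lists open questions. Appendix~\ref{app:upper} proves the upper bounds and Appendix~\ref{app:lower} the lower bounds.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm and $C$ for a sufficiently large absolute constant. In the appendices $O(\cdot)$ hides only absolute constants. The notation $\tilde O$ also hides logarithms of the problem parameters. The Bregman divergence of $f_i$ is $D_i(x,y):=f_i(x)-f_i(y)-\ip{\nabla f_i(y)}{x-y}$. It is convex in $x$ and satisfies the standard inequalities
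\begin{equation}\label{eq:bregman}
\frac1{2L}|\nabla f_i(x)-\nabla f_i(y)|^2\le D_i(x,y)\le\frac L2|x-y|^2 .
\end{equation}
The same inequalities hold for any smooth convex function with its own smoothness constant.

\section{The $\theta$-ADSAGA Algorithm}\label{sec:alg}
Algorithm~\ref{alg} implements \eqref{eq:update}. It starts from an iterate $x^0$, machine copies $x_j^0$, and a table $\alpha_i=\nabla f_i(y_i^0)$. These initial points are arbitrary, and $R$ denotes their largest distance from $x^*$. One may take them all equal to $x^0$ and fill the table in one preliminary pass. That pass takes $O(\chi(n+m\log m))$ iterations in expectation, which is within all of our bounds.

\begin{algorithm}[t]
\caption{$\theta$-ADSAGA}\label{alg}
\algrenewcommand\algorithmicprocedure{\textbf{process}}
\begin{algorithmic}
\Procedure{Parameter Server}{$\eta,\theta,x,\Abar$}
\Loop
\State Receive a vector $h$ from any machine, and reply with $x$
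\State $x\gets x-\eta(\theta h+\Abar)$
\State $\Abar\gets\Abar+h/n$
\EndLoop
\EndProcedure
\vspace{.2cm}
\Procedure{Machine}{$\{f_i,\alpha_i\}_{i\in S_j},x_j$}
\Loop
\State Draw $i$ uniformly from $S_j$
\State $h\gets\nabla f_i(x_j)-\alpha_i$, and then $\alpha_i\gets\alpha_i+h$
\State Send $h$ to the PS, and store the reply as $x_j$
\EndLoop
\EndProcedure
\end{algorithmic}
\end{algorithm}

For the analysis we use an equivalent logical view. The index drawn by a machine affects nothing else until its report arrives, so we may draw it at that moment. For $i\in S_j$, let
\[
\pi_i:=p_j,\qquad q_i:=p_j/b,\qquad z_i:=x_j .
\]
Let $y_i$ be the point at which the last delivered gradient of $f_i$ was computed. Set $\qmin:=\pmin/b=1/(\chi n)$ and $\qmax:=\pmax/b$, and define
\[
h_i:=\nabla f_i(z_i)-\nabla f_i(y_i),\qquad A:=\sum_i\nabla f_i(y_i),\qquad B:=\sum_iq_ih_i,\qquad N:=\sum_iq_i|h_i|^2 .
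\]
An iteration draws $i\in[n]$ with probability $q_i$. If $i\in S_j$, it sets
\begin{equation}\tag{$\star$}\label{eq:step}
x^+=x-\eta\theta h_i-\frac\eta nA,\qquad y_i^+=z_i,\qquad z_l^+=x\ \ (l\in S_j),\qquad A^+=A+h_i .
\end{equation}
The other points are unchanged. For a function $V$ of the state, we write $\Delta V:=V^+-V$. Expectations of one-step quantities are conditional on the history.

\section{Convergence Results and Proof Overview}\label{sec:results}
Let $\hat b:=b+\frac1{b+1}$.

\begin{theorem}\label{thm:main}
Let $\theta\in(0,1]$, and suppose that
\[
\delta:=1-\frac{\max(\rho,\ \chi/\theta)}{\hat b}>0 .
\]
If
\begin{equation}\label{eq:eta}
\frac1\eta\ge\frac C{\delta^2}\left(\chi L+\rho^2L_f+\rho\sqrt{\theta\chi\,mL_fL}\right),
\end{equation}
then for every $k$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:conclusion}
\E|x^k-x^*|^2\le\frac{C(\chi n)^6R^2}{\delta}\,e^{-k/K},\qquad\text{where}\quad K:=C\left(\frac{\chi n}\delta+\frac1{\eta\mu}\right).
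\end{equation}
The same holds for $\zeta$-drifting rates whenever $1/\zeta\ge C\delta^{-1}(\chi n+\chi^{3/2}m\sqrt n)$.
\end{theorem}

For equal rates and $\theta=1$, we have $\delta\ge1/3$ and recover the complexity in \citep{gw}. For $\rho\le b/2$ and $\theta=2\rho/b$, we have $\delta\ge1/2$ and $\theta m=2\rho m^2/n$, which gives \eqref{eq:rate}. By smoothness, the same complexities hold for $\E[f(x^k)-f(x^*)]$.

Outside the range of Theorem~\ref{thm:main}, the algorithm still converges with a smaller step size.

\begin{theorem}\label{thm:all}
For any fixed rates and any $\theta\in[0,1]$, if $1/\eta\ge C\chi^{3/2}mL$, then \eqref{eq:conclusion} holds with $\delta=1$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $d=1$, and let $I\subseteq[n]$ be nonempty. Let $f_i(x)=Lx^2/2$ for $i\in I$ and $f_i=0$ otherwise, so that $L_f=|I|L/n$. Start from $x^0=1$ and $x_j^0=y_i^0=0$. In each of the following cases, $\E|x^k-x^*|^2$ does not tend to zero for any $\eta\ge\eta_0$.
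\begin{enumerate}
\item[(a)] All of $I$ is stored on machines of rate $\pmin$, and $\delta':=1-\theta(b+1)/\chi>0$. Here $\eta_0=3/(\delta'\chi mL_f)$.
\item[(b)] The rates are equal and $\theta=1$. Here $\eta_0=7/\sqrt{mL_fL}$.
\end{enumerate}
In both cases, for every $\mu\le\min(L_f,1/(2n\eta_0))$ there is a two-dimensional $\mu$-strongly convex instance with the same $L$ and $L_f$, and with $R\le\sqrt2$, on which every step size either fails to converge in mean square or needs more than $1/(6\eta_0\mu)$ iterations to reach $|x^k-x^*|<1/2$.
\end{theorem}

IAG with equal rates and $m\ge4$ falls under case (a) with $\delta'\ge1/2$, so Theorem~\ref{thm:all} is tight for it. For plain SAGA we obtain the following threshold.

\begin{corollary}\label{cor:threshold}
Let $\theta=1$, and fix $b$ and $\rho_0\ge1$. Call a step size safe if Algorithm~\ref{alg} converges in mean square on every instance with component smoothness $L$ and fixed rates of ratio at most $\rho_0$, from all initial points. As $m\to\infty$, the supremum of the safe step sizes is
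\[
\Theta\left(\frac1{L\sqrt m}\right)\ \text{ if }\ \rho_0<b+\frac1{b+1},\qquad\qquad\Theta\left(\frac1{Lm}\right)\ \text{ if }\ \rho_0>b+1 .
\]
\end{corollary}
\begin{proof}
The first case follows from Theorem~\ref{thm:main} and from Theorem~\ref{thm:lower}(b) with $I=[n]$. In the second case, Theorem~\ref{thm:all} gives a safe step size of the stated order. For the converse, fix $a>0$ with $(1-a)\rho_0>b+1$. Make $\lfloor am\rfloor$ machines slow and the others $\rho_0$ times faster, so that $\chi\ge(1-a)\rho_0$. Apply Theorem~\ref{thm:lower}(a), with $I$ consisting of all functions on the slow machines.
\end{proof}

The threshold has an informal explanation. A gradient that arrives $1/p_j$ iterations late has missed that many applications through $\Abar$, each with weight $1/n$. For the slowest machine, the shortfall is $1/(n\pmin)=\chi/b$. The term $\theta h$ repays it on arrival. Repaying too little lets oscillations grow, while repaying much more adds noise.

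We now describe the potential function. Translate so that $x^*=0$, and replace each $f_i$ by $D_i(\cdot,0)$. This changes neither $h_i$ nor $A$, because $\sum_i\nabla f_i(0)=0$. So from now on $f_i\ge f_i(0)=0$.

\paragraph{A potential for the gradient table.} Let $w:=x+\eta\theta A$. By \eqref{eq:step}, this point moves deterministically: $w^+=w-\frac\eta nA$. For a parameter $c\in[\qmin,1]$, define
\begin{equation}\label{eq:params}
\gamma:=\frac\eta{nc},\qquad\hat x:=w-\gamma A,\qquad\nu:=\frac{\qmin}4,\qquad\tau:=\frac\nu c\le\frac14,\qquad u:=\tau w-\gamma A .
\end{equation}
Then $w^+=(1-c)w+c\hat x$ and $\gamma=4\chi\eta\tau$. In Theorem~\ref{thm:main} we take $c=1/(n\theta)$. In that case $\hat x=x$, and $w$ is a moving average of the iterates. Let
\begin{align*}
\phi_1&:=\frac1{2\gamma}\left(|u|^2+|\tau w|^2\right),\\
\phi_2&:=2\tau nf(w)+\sum_i\big(\omega_iD_i(w,y_i)+\tau D_i(0,y_i)\big),\qquad\omega_i:=\frac{(1-\tau)(q_i-2\nu)}{q_i+c(1-q_i)-\nu}.
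\end{align*}
The unknown rates appear in these weights, although they do not appear in the algorithm. Also let
\[
Y:=\sum_iq_iD_i(\hat x,y_i),\qquad Z:=\sum_iq_iD_i(\hat x,z_i),\qquad\cD_1:=\nu\phi_2+\frac{\nu\gamma}2|A|^2+\frac\tau{16L}N .
\]

\begin{lemma}\label{lem:table}
If $\eta\le1/(64\chi L)$, then
\[
\E\Delta(\phi_1+\phi_2)\le-\cD_1+3Z\qquad\text{and}\qquad\phi_1+\phi_2\le\left(\frac2\nu+\frac3{\eta\mu}\right)\cD_1 .
\]
\end{lemma}

The only harmful term is $Z$, which measures the staleness of the machines' copies. Bounding $Z$ by the distance that the iterate has traveled gives Theorem~\ref{thm:all}. For Theorem~\ref{thm:main} we need a cancellation.

\paragraph{A potential for the delays.} Let $c=1/(n\theta)$, so that $\gamma=\eta\theta$ and the expected step is $-\gamma(B+cA)$. For a parameter $\beta$, let
\[
s_i:=q_i(\pi_i+q_i-\beta),\qquad t_i:=q_i(\beta-q_i),
\]
and define
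\[
\phi_3:=\frac\gamma2\left(|B+cA|^2+c(\beta-c)|A|^2\right),\qquad
\phi_4:=\sum_i\big(s_iD_i(x,z_i)+t_iD_i(x,y_i)\big).
\]
One can view $\phi_3$ as kinetic energy, and $\phi_4$ as the energy in springs that tie $x$ to each stale point. The weights are chosen so that, to first order, the exchange of energy between the two cancels for each function separately. The updates therefore never have to average to $\nabla f$. A machine that reads a new iterate releases the energy in its springs, and this pays for $Z$.

Under the hypothesis of Theorem~\ref{thm:main}, we take
\[
\beta:=\left(1-\frac\delta2\right)\hat b\,\qmin,\qquad\lambda:=\frac{16}{\delta\pmin^2},\qquad\phi:=\phi_1+\phi_2+\lambda(\phi_3+\phi_4).
\]
All four parts of $\phi$ are then nonnegative. Let
\[
Z_2:=\sum_i\pi_i^2q_iD_i(x,z_i),\qquad\cD_2:=\frac\delta{16}Z_2+\sum_iq_it_iD_i(x,y_i)+\gamma(\beta-c)|B|^2,\qquad\cD:=\cD_1+\lambda\cD_2 .
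\]

\begin{proposition}\label{prop:step}
Under the hypotheses of Theorem~\ref{thm:main}, with the rates held fixed for one iteration,
\[
\E\Delta\phi\le-\frac12\cD\qquad\text{and}\qquad\phi\le O\left(\frac{\chi n}\delta+\frac1{\eta\mu}\right)\cD .
\]
\end{proposition}

The main error term in the proof has order $mL_f\gamma^2N$ for comparable rates. It must be absorbed by the part of $\cD_1$ of order $\theta N/L$. Since $\gamma=\eta\theta$, this requires $\theta mL_fL\eta^2\lesssim1$, which is the last term of \eqref{eq:eta}.

\section{Conclusion and Open Questions}\label{sec:conclusion}
Asynchronous variance reduction on distributed data converges linearly without any correction for the update rates. The dependence on the number of machines is governed by whether the weight on an incoming gradient covers the steps that it missed. A weight slightly above this level gives linear speedup on up to $\sqrt n$ machines. Several questions remain.
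\begin{enumerate}
\item Corollary~\ref{cor:threshold} places the critical speed ratio in $[b+\frac1{b+1},\,b+1]$. What is its exact value?
\item Is the factor $\sqrt{\theta m}$ in \eqref{eq:eta} necessary when $\theta\ll1$? We prove this only for $\theta=1$. We also do not know the best powers of $\rho$ and $\chi$.
\item Which non-exponential work times admit a similar guarantee on distributed data?
\end{enumerate}

\appendix

\section{Proof of $\theta$-ADSAGA Convergence}\label{app:upper}

\subsection{The gradient table}
\begin{proof}[Proof of Lemma~\ref{lem:table}]
By \eqref{eq:step} and \eqref{eq:params}, we have $\Delta u=-\gamma(h_i+\nu A)$ and $\Delta(\tau w)=-\gamma\nu A$. Using $\tau w=u+\gamma A$,
\begin{align}
\E\Delta\phi_1&=-\ip u{B+2\nu A}-\nu\gamma|A|^2+\frac\gamma2\E|h_i+\nu A|^2+\frac{\gamma\nu^2}2|A|^2\notag\\
&\le-\ip u{B+2\nu A}-\frac{\nu\gamma}2|A|^2+\gamma N,\label{eq:phi1}
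\end{align}
where the inequality uses $|h_i+\nu A|^2\le2|h_i|^2+2\nu^2|A|^2$ and $\nu\le1/4$.

We express the inner product through Bregman divergences. Let
\[
T_i(y):=D_i(\hat x,y)-(1-\tau)D_i(w,y)-\tau D_i(0,y).
\]
Since $u=\hat x-(1-\tau)w$ and $f_i(0)=0$, every point $y$ satisfies
\[
\ip u{\nabla f_i(y)}=f_i(\hat x)-(1-\tau)f_i(w)-T_i(y).
\]
Also $B+2\nu A=\sum_i\big(q_i\nabla f_i(z_i)-(q_i-2\nu)\nabla f_i(y_i)\big)$. Therefore
\begin{equation}\label{eq:inner}
-\ip u{B+2\nu A}=-2\nu n\big(f(\hat x)-(1-\tau)f(w)\big)+\sum_i\big(q_iT_i(z_i)-(q_i-2\nu)T_i(y_i)\big).
\end{equation}

Next consider $\phi_2$. The point $w^+=(1-c)w+c\hat x$ is deterministic, and $y_i$ is replaced by $z_i$ with probability $q_i$. By convexity,
\begin{align*}
2\tau n\,\Delta f(w)&\le2\nu n\big(f(\hat x)-f(w)\big),\\
\E D_i(w^+,y_i^+)&\le(1-q_i)\big[(1-c)D_i(w,y_i)+cD_i(\hat x,y_i)\big]+q_i\big[(1-c)D_i(w,z_i)+cD_i(\hat x,z_i)\big],\\
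\E D_i(0,y_i^+)&=(1-q_i)D_i(0,y_i)+q_iD_i(0,z_i).
\end{align*}
Add the resulting bound on $\E\Delta\phi_2$ to \eqref{eq:inner}. The terms $f(\hat x)$ and $D_i(0,z_i)$ cancel. By the definition of $\omega_i$, which gives $\omega_i\le1-\tau$, the other terms have the following coefficients:
\[
\begin{array}{ll}
f(w):&-2\nu\tau n,\\[2pt]
D_i(0,y_i):&-2\nu\tau,\\[2pt]
D_i(w,y_i):&(1-\tau)(q_i-2\nu)-\omega_i\big(q_i+c(1-q_i)\big)=-\nu\omega_i,\\[2pt]
D_i(w,z_i):&-q_i(1-\tau)+\omega_iq_i(1-c)\le0,\\[2pt]
D_i(\hat x,y_i):&-(q_i-2\nu)+\omega_ic(1-q_i)\le-\omega_i(q_i-\nu),\\[2pt]
D_i(\hat x,z_i):&q_i+\omega_iq_ic\le2q_i .
\end{array}
\]
The first three rows contribute at most $-\nu\phi_2$. Since $q_i\ge4\nu$ and $c\ge\qmin$,
\[
\omega_i\ge\frac38\cdot\frac{q_i}{q_i+c}\ge\frac38\cdot\frac{\qmin}{2c}=\frac34\tau .
\]
So the fifth coefficient is at most $-\tau q_i/2$. Together with \eqref{eq:phi1}, this gives
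\[
\E\Delta(\phi_1+\phi_2)\le-\nu\phi_2-\frac{\nu\gamma}2|A|^2+\gamma N-\frac\tau2Y+2Z .
\]
By \eqref{eq:bregman}, $N\le4L(Y+Z)$, and hence $-\frac\tau2Y\le-\frac\tau{8L}N+Z$. The step size assumption gives $\gamma=4\chi\eta\tau\le\tau/(16L)$. This proves the first inequality.

For the second, strong convexity gives $|w|^2\le2f(w)/\mu\le\phi_2/(\tau n\mu)$. Using $|u|^2\le2\tau^2|w|^2+2\gamma^2|A|^2$ and $\tau/(\gamma n)=\nu/\eta$, we get
\[
\phi_1\le\gamma|A|^2+\frac{3\tau^2}{2\gamma}|w|^2\le\gamma|A|^2+\frac{3\nu}{2\eta\mu}\phi_2 .
\]
Finally, $\phi_2+\gamma|A|^2\le2\cD_1/\nu$.
\end{proof}

\subsection{The delays}
Throughout this subsection $c=1/(n\theta)$ and $\gamma=\eta\theta$. When $i\in S_j$ is drawn, write
\[
v:=h_i+cA,\qquad e:=\sum_{l\in S_j}q_l\big(\nabla f_l(x)-\nabla f_l(z_l)\big).
\]
Then $\Delta x=-\gamma v$, $\Delta A=h_i$, and $\Delta B=e-q_ih_i$.

Let $\Lambda:=m\pmax^2L_f=\pmax\qmax nL_f$. For any set of indices, the sum of the functions $\pi_lq_lf_l$ over that set is convex and $\Lambda$-smooth. Indeed, its Bregman divergence is at most $\pmax\qmax$ times that of $nf$. Also, $\sum_{l\in S_j}q_lf_l$ is $p_jL$-smooth. Apply \eqref{eq:bregman} to these two sums over $S_j$ and average over $j$. This gives
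\begin{equation}\label{eq:e}
\E|\pi_ie|^2\le2\Lambda Z_2\qquad\text{and}\qquad\E|e|^2\le2LZ_2 .
\end{equation}

\begin{lemma}[Energy balance]\label{lem:energy}
For any $\beta$,
\[
\E\Delta(\phi_3+\phi_4)\le-\gamma(\beta-c)|B|^2-\sum_iq_i(\pi_i+q_i)(\hat bq_i-\beta)D_i(x,z_i)-\sum_iq_it_iD_i(x,y_i)+\E\cR,
\]
where
\[
\cR:=\frac\gamma2|e+(c-q_i)h_i|^2+\frac\gamma2c(\beta-c)|h_i|^2+\gamma\ip{(\pi_i+q_i-\beta)e+t_ih_i}v+\frac{\Lambda\gamma^2}2|v|^2 .
\]
Equality holds if $\sum_l\pi_lq_lf_l=\frac\Lambda2|\cdot|^2$.
\end{lemma}
\begin{proof}
Let $W(\cdot):=\sum_l\big(s_lD_l(\cdot,z_l)+t_lD_l(\cdot,y_l)\big)$, and let $W^+$ be the same function with the updated points. Since $s_l+t_l=\pi_lq_l$, the function $W^+$ differs from $\sum_l\pi_lq_lf_l$ by an affine function. Hence
\begin{equation}\label{eq:W}
\phi_4^+=W^+(x-\gamma v)\le W^+(x)-\gamma\ip{\nabla W^+(x)}v+\frac{\Lambda\gamma^2}2|v|^2 .
\end{equation}
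This is the only inequality in the proof, and it is an equality in the stated case.

The point $z_l$ is reset to $x$ with probability $\pi_l$, and $y_l$ is reset to $z_l$ with probability $q_l$. So
\[
\E W^+(x)-W(x)=-\sum_l(\pi_ls_l-q_lt_l)D_l(x,z_l)-\sum_lq_lt_lD_l(x,y_l).
\]
Because $\pi_l=bq_l$,
\[
\pi_ls_l-q_lt_l=q_l\big(\pi_l^2+\pi_lq_l+q_l^2-\beta(\pi_l+q_l)\big)=q_l(\pi_l+q_l)(\hat bq_l-\beta).
\]
The gradients at $x$ are
\begin{align*}
\nabla W(x)&=\sum_l\pi_lq_l\big(\nabla f_l(x)-\nabla f_l(z_l)\big)+\sum_lt_lh_l=\E\Delta B+\beta B,\\
\nabla W^+(x)&=\nabla W(x)-(\pi_i+q_i-\beta)e-t_ih_i .
\end{align*}
Since $\E v=B+cA$, the last two terms of \eqref{eq:W} contribute, in expectation, the last two terms of $\cR$ together with
\begin{equation}\label{eq:work}
-\gamma\ip{B+cA}{\E\Delta B+\beta B}.
\end{equation}
Expanding the squares in $\phi_3$ gives the first two terms of $\cR$ together with
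\begin{equation}\label{eq:kinetic}
\gamma\ip{B+cA}{\E\Delta B+cB}+\gamma c(\beta-c)\ip AB .
\end{equation}
The sum of \eqref{eq:work} and \eqref{eq:kinetic} is $-\gamma(\beta-c)|B|^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
We have $c/\qmin=\chi/\theta$ and $\qmax/\qmin=\rho$, so $\max(c,\qmax)=(1-\delta)\hat b\qmin$. Since $b\le\hat b\le\min(\frac32b,\,b+1)$, our choice of $\beta$ satisfies
\begin{equation}\label{eq:margins}
\beta-\max(c,\qmax)\ge\frac\delta2\pmin,\qquad\hat bq_i-\beta\ge\frac\delta2\pi_i,\qquad\beta\le\frac32\pmin,\qquad0\le\pi_i+q_i-\beta\le\pi_i .
\end{equation}
In particular, $s_i,t_i\ge0$ and $\phi_3\ge0$. Also $\qmin\le c\le\beta\le3/4$, so Lemma~\ref{lem:table} applies.

We first bound $\E\cR$. Since $c,q_i\le\beta$, the first two terms of $\cR$ sum to at most $\gamma|e|^2+\frac98\gamma\beta^2|h_i|^2$. For the third term we use
\begin{align*}
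\gamma|\pi_ie||v|&\le\frac\delta{16\Lambda}|\pi_ie|^2+\frac{4\Lambda\gamma^2}\delta|v|^2,\\
\gamma t_i\ip{h_i}v&\le\frac14\gamma\beta^2|h_i|^2+\gamma\beta^2\qmax|h_i||A| .
\end{align*}
The second line holds because $t_i\le\beta^2/4$ and $ct_i\le\beta^2\qmax$. We also have
\[
\qmax^2=\rho\qmax\qmin\le\tfrac32\pmax\qmin\le6\nu,\qquad\E|v|^2\le2N+2c^2|A|^2,
\]
and \eqref{eq:eta} gives $\gamma L\le\delta/16$. With \eqref{eq:e}, these facts give $\E\cR\le\frac\delta4Z_2+\mathcal E$, where
\[
\mathcal E:=2\gamma\beta^2N+\gamma\beta^2\sqrt{6\nu N}\,|A|+\frac{9\Lambda\gamma^2}\delta\left(N+c^2|A|^2\right).
\]
By \eqref{eq:margins}, the first sum in Lemma~\ref{lem:energy} is at least $\frac\delta2Z_2$. Hence
\[
\E\Delta(\phi_3+\phi_4)\le-\frac{3\delta}{16}Z_2-\cD_2+\mathcal E .
\]
Now $Z_2\ge\pmin^2Z$, so $\lambda\cdot\frac{3\delta}{16}Z_2\ge3Z$. Adding Lemma~\ref{lem:table} gives $\E\Delta\phi\le-\cD+\lambda\mathcal E$.

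To bound $\lambda\mathcal E$, we use the definition of $\cD_1$, the identity $\gamma=4\chi\eta\tau$, and $c\le3/(2\chi m)$. They give
\begin{equation}\label{eq:absorb}
\gamma N\le64\chi\eta L\,\cD_1,\qquad\nu\gamma|A|^2\le2\cD_1,\qquad\gamma^2c^2|A|^2\le8\chi\eta c\,\cD_1\le\frac{12\eta}m\cD_1 .
\end{equation}
Moreover, $\lambda\beta^2\le36/\delta$ and $\lambda\Lambda=16\rho^2mL_f/\delta$. Therefore
\[
\lambda\mathcal E\le O\left(\frac{\chi\eta L+\sqrt{\chi\eta L}}\delta+\frac{\rho^2\theta\chi mL_fL\eta^2+\rho^2L_f\eta}{\delta^2}\right)\cD_1 .
\]
By \eqref{eq:eta}, this is at most $\cD_1/2$ when $C$ is large enough. This proves the first inequality of the proposition.

For the second, Lemma~\ref{lem:table} bounds $\phi_1+\phi_2$. For the other two parts, \eqref{eq:margins} gives
\begin{align*}
\lambda\phi_3&\le\lambda\gamma|B|^2+\lambda\beta^2\gamma|A|^2\le\frac2{\delta\pmin}\lambda\cD_2+\frac{72}{\delta\nu}\cD_1,\\
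\lambda\phi_4&\le\frac{\lambda Z_2}{\pmin}+\frac\lambda{\qmin}\sum_iq_it_iD_i(x,y_i)\le\left(\frac{16}{\delta\pmin}+\frac1{\qmin}\right)\lambda\cD_2 .
\end{align*}
Every coefficient on the right is $O(\chi n/\delta)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
We first account for changes in the rates. Fix a state. Let $\phi$ and $\cD$ be computed with the current rates, and let primes denote quantities computed at the same state with the previous rates. The parameters $c,\gamma,\nu,\tau,\beta,\lambda$ depend on the rates only through the fixed bounds $\pmin$ and $\pmax$, so they do not change.

\begin{claim}\label{claim:drift}
Under the condition on $\zeta$ in Theorem~\ref{thm:main}, $\phi-\phi'\le\cD/4$.
\end{claim}
\begin{proof}
We have $|q_i-q_i'|\le\zeta q_i$. The numerator and denominator of $\omega_i$ are both $\Omega(q_i)$, and $t_i\ge\delta\pmin q_i/2$ by \eqref{eq:margins}. Thus
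\[
|\omega_i-\omega_i'|=O(\zeta)\,\omega_i,\qquad|s_i-s_i'|=O(\zeta)\,\pi_iq_i,\qquad|t_i-t_i'|=O(\zeta)\,\beta q_i=O(\zeta/\delta)\,t_i .
\]
So $\phi_2+\lambda\phi_4$ changes by $O(\zeta/(\delta\qmin))\,\cD$. The term $\phi_1$ does not change.

Next, $|B-B'|\le\zeta\sqrt N$, and $\phi_3$ is convex in $B$. Hence $\phi_3-\phi_3'\le\gamma\zeta(|B|+\beta|A|)\sqrt N$. By \eqref{eq:margins} and \eqref{eq:absorb},
\[
\gamma N\le\cD,\qquad\gamma|A|^2\le\frac{2\cD}\nu,\qquad\lambda\gamma|B|^2\le\frac{2\cD}{\delta\pmin}.
\]
It follows that
\[
\lambda(\phi_3-\phi_3')\le O\left(\frac\zeta{\delta\pmin^{3/2}}+\frac\zeta{\delta\pmin\sqrt{\qmin}}\right)\cD=O\left(\frac{\zeta\chi^{3/2}m\sqrt n}\delta\right)\cD .
\]
The two changes sum to at most $\cD/4$ when $C$ is large enough.
\end{proof}

For fixed rates the claim is trivial. Let $\phi(k)$ and $\cD(k)$ be the values at iteration $k$, computed with the rates $p^k$, and put $\Phi(k):=\phi(k)-\cD(k)/4$. Claim~\ref{claim:drift} and Proposition~\ref{prop:step} give
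\[
\E\Phi(k+1)\le\E\phi'(k+1)\le\phi(k)-\frac12\cD(k)=\Phi(k)-\frac14\cD(k)\le\left(1-\frac1K\right)\Phi(k).
\]
The last step uses $\cD(k)/4\ge\phi(k)/K\ge\Phi(k)/K$. Since $\phi'(k+1)\ge0$, the same display shows that $\cD(k)\le2\phi(k)$, and so $\Phi(k)\ge\phi(k)/2$. Taking full expectations,
\[
\E\phi(k)\le2e^{-k/K}\phi(0).
\]

It remains to compare $\phi$ with distances. Since $\eta\theta\le\gamma$ and $\gamma A=\tau w-u$, we have $|x|\le(1+\tau)|w|+|u|$. As $1/\tau\le4\chi n$,
\begin{equation}\label{eq:xbound}
|x|^2\le\frac{16\gamma\phi_1}{\tau^2}\le256(\chi n)^2\gamma\phi_1 .
\end{equation}
At the start, $x$ and all $y_i$ and $z_i$ have norm at most $R$. Because $\gamma L\le1$, we have $\gamma|A|\le nR$, $\gamma|B|\le2R$, and $|w|,|u|\le2nR$. By \eqref{eq:bregman}, the initial values satisfy
\begin{equation}\label{eq:init}
\gamma(\phi_1+\phi_2)=O(n^3R^2)
\end{equation}
and $\gamma(\phi_3+\phi_4)=O(n^2R^2)$. Since $\lambda=16\chi^2m^2/\delta$, we get $\gamma\phi(0)=O(\chi^2n^4R^2/\delta)$. With \eqref{eq:xbound}, this proves \eqref{eq:conclusion}.\qed

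\subsection{Proof of Theorem~\ref{thm:all}}
We apply Lemma~\ref{lem:table} with
\[
c:=\min\left(\frac1{n\theta},\ \frac1{m\sqrt\chi}\right)\in[\qmin,1],
\]
where $1/0=\infty$. Then $\eta\theta\le\gamma\le\eta\sqrt\chi$. The difference $\hat x-x=(\eta\theta-\gamma)A$ vanishes unless $c=1/(m\sqrt\chi)$. So in both cases $|\hat x-x|^2\le\chi m^2\gamma^2c^2|A|^2$, and \eqref{eq:bregman} gives
\[
Z\le L\sum_jp_j|x-x_j|^2+L\chi m^2\gamma^2c^2|A|^2 .
\]

Let $\phi_5:=\sum_j|x-x_j|^2$. The vector $x^+-x_j^+$ equals $\Delta x$ if machine $j$ reports, and $x-x_j+\Delta x$ otherwise. By Young's inequality,
\[
\E|x^+-x_j^+|^2\le\left(1+\frac{p_j}2\right)(1-p_j)|x-x_j|^2+\frac3{p_j}\E|\Delta x|^2 .
\]
Since $\sum_j1/p_j\le\chi m^2$ and $\E|\Delta x|^2\le2\gamma^2(N+c^2|A|^2)$,
\[
\E\Delta\phi_5\le-\frac12\sum_jp_j|x-x_j|^2+6\chi m^2\gamma^2\left(N+c^2|A|^2\right).
\]
Combining these bounds with Lemma~\ref{lem:table},
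\[
\E\Delta(\phi_1+\phi_2+8L\phi_5)\le-\cD_1-L\pmin\phi_5+51L\chi m^2\gamma^2\left(N+c^2|A|^2\right).
\]
The definition of $\cD_1$ again gives $\gamma N\le64\chi\eta L\,\cD_1$ and $\gamma^2c^2|A|^2\le8\chi\eta c\,\cD_1$. So the last term is at most
\[
O\left(\chi^{5/2}m^2L^2\eta^2+\chi^{3/2}mL\eta\right)\cD_1\le\frac12\cD_1 .
\]
By the second part of Lemma~\ref{lem:table}, the potential $\phi_1+\phi_2+8L\phi_5$ therefore contracts in expectation by the factor $1-1/K$, with $\delta=1$. The bounds \eqref{eq:xbound} and \eqref{eq:init} used only $\eta\theta\le\gamma\le1/L$, so they still hold. Initially $\gamma L\phi_5\le4mR^2$. This proves \eqref{eq:conclusion}.\qed

\section{Lower Bounds}\label{app:lower}
We prove the three assertions of Theorem~\ref{thm:lower} in turn.

\begin{proof}[Proof of (a)]
Write $p=\pmin$ and $q=\qmin$. The unconditional means $\bar x=\E x$, $\bar z=\E z_i$ and $\bar y=\E y_i$ are the same for all $i\in I$. By \eqref{eq:step}, they obey
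\[
\Delta\bar x=-\eta L_f\big(\theta nq(\bar z-\bar y)+\bar y\big),\qquad\Delta\bar z=p(\bar x-\bar z),\qquad\Delta\bar y=q(\bar z-\bar y),
\]
starting from $(1,0,0)$. Solving this linear recursion gives, for large $|s|$,
\[
\sum_{k\ge0}\frac{\bar x^k}{(1+s)^{k+1}}=\frac{(s+p)(s+q)}{s(s+p)(s+q)+\eta L_fpq(\theta ns+1)},
\]
where $\bar x^k$ is the mean at iteration $k$. The denominator is $s^3+a_2s^2+a_1s+a_0$, with
\[
a_2=p+q,\qquad a_1=pq(1+\eta L_f\theta n),\qquad a_0=\eta L_fpq .
\]
By the Routh--Hurwitz criterion, a monic cubic with positive coefficients has a root of positive real part if $a_0>a_1a_2$. Since $n(p+q)=(b+1)/\chi$, this condition reads $\eta L_f\delta'>p+q$. It holds for $\eta\ge\eta_0$, because $p+q\le2/(\chi m)$.

Such a root is not a root of the numerator, and it satisfies $|1+s|>1$. If the means were bounded, the series would be analytic throughout that region. So they are unbounded, and so is $\E|x^k|^2$.
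\end{proof}

\begin{proof}[Proof of (b)]
Write $p=1/m$ and $q=1/n$. Here $\gamma=\eta$ and $c=q$. Take $\beta=q$ in Lemma~\ref{lem:energy}. Then $t_i=0$, $\Lambda=pL_f$, and the lemma holds with equality. Since $q(p+q)(\hat bq-q)=p^2q$, it reads
\[
\E\Delta(\phi_3+\phi_4)=-Z_2+\E\left[\frac\eta2|e|^2+\eta\ip{pe}v+\frac{\Lambda\eta^2}2|v|^2\right].
\]
Use $\eta|pe||v|\le|pe|^2/\Lambda+\Lambda\eta^2|v|^2/4$, the bound \eqref{eq:e}, and $Z_2=p^2Z$. This gives
\begin{equation}\label{eq:lb1}
\E\Delta(\phi_3+\phi_4)\ge-3p^2Z+\frac{pL_f\eta^2}4\E|v|^2 .
\end{equation}
Since $\E\Delta|A|^2=2\ip AB+N$ and $q\le1/2$,
\begin{equation}\label{eq:lb2}
\E|v|^2=N+2q\ip AB+q^2|A|^2\ge\frac N2+q\,\E\Delta|A|^2 .
\end{equation}

On this instance,
\[
N=qL^2\sum_{i\in I}(z_i-y_i)^2,\qquad Y=\frac{qL}2\sum_{i\in I}(x-y_i)^2,\qquad Z=\frac{qL}2\sum_{i\in I}(x-z_i)^2 .
\]
In particular, $LZ\le2LY+N$. The difference $z_i-y_i$ becomes $x-z_i$ with probability $q$, becomes $x-y_i$ with probability $p-q$, and is otherwise unchanged. Hence
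\begin{equation}\label{eq:lb3}
\E\Delta N=-pN+2L\big((p-q)Y+qZ\big)\ge-2pN+pLZ .
\end{equation}

Now let
\[
U:=\phi_3+\phi_4+\frac{3p}LN-\frac{pqL_f\eta^2}4|A|^2 .
\]
For $\eta\ge7/\sqrt{mL_fL}$, the bounds \eqref{eq:lb1}--\eqref{eq:lb3} give
\[
\E\Delta U\ge\left(\frac{pL_f\eta^2}8-\frac{6p^2}L\right)N\ge0 .
\]
So the mean of $U$ never falls below its initial value $pL_f/2>0$.

Suppose that $\E|x^k|^2\to0$. The unconditional second moments satisfy
\[
\E|z_i^+|^2=(1-p)\E|z_i|^2+p\,\E|x|^2,\qquad\E|y_i^+|^2=(1-q)\E|y_i|^2+q\,\E|z_i|^2,
\]
so they also tend to zero. But $U$ is a fixed quadratic form in $x$, the $z_i$ and the $y_i$. Its mean would then tend to zero, a contradiction.
\end{proof}

\begin{proof}[Proof of the iteration bound]
Add a second coordinate $t$, and add $\mu t^2/2$ to every $f_i$. Start $x^0$, all $x_j^0$ and all $y_i^0$ at $t=1$. If $\eta\ge\eta_0$, the first coordinate fails to converge in mean square.

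Let $\eta<\eta_0$ and $k\le1/(6\eta_0\mu)$. We show by induction that the second coordinate $t^k$ of the iterate satisfies $|t^k-1|\le1/2$. Let $A^l$ denote the second coordinate of $A$ at iteration $l$. Summing \eqref{eq:step} gives
\[
t^k-1=-\eta\theta(A^k-A^0)-\frac\eta n\sum_{l<k}A^l .
\]
For $l\le k$, the number $A^l/(n\mu)$ is an average of values of $t$ from before iteration $k$. By induction it lies in $[1/2,3/2]$. Hence
\[
|t^k-1|\le\frac{\eta n\mu}2+\frac{3\eta\mu k}2\le\frac14+\frac14 .
\]
Thus $|x^k-x^*|\ge1/2$ for all such $k$.
\end{proof}

\end{document}
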